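# A Short Proof of Secure State Estimation under Sparse Detectability for Systems with Non-derogatory Unstable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Mo fuse local Kalman estimates by an $\ell_1$-regularized program. Their main theorem says that the result withstands $p$ corrupted sensors if the system is $2p$-sparse detectable and its unstable eigenvalues have geometric multiplicity one. It also bounds the distance to the attack-free Kalman estimate. We give a short proof under their standing assumptions, which include an invertible system matrix and simple filter poles outside its spectrum. A one-line matrix identity replaces the least squares characterization of the Kalman filter, the exact recovery theorem and an auxiliary optimization problem.

For a real, decoupled normalization of the local estimates, which every such system admits, we obtain security for arbitrary inputs. We also obtain their bound, with a misprint corrected and one of its two terms removed. For other normalizations the bound holds with an explicit factor, and security holds for mean-square bounded inputs. Examples show that these qualifications cannot be omitted.

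**Keywords:** secure estimation, sparse sensor attack, Kalman filter, sparse detectability

## 1 Introduction

A control system that receives measurements over a network must allow for the possibility that some of them are forged. In the sparse attack model, an adversary controls a fixed, unknown set of at most $p$ sensors. Exact reconstruction of the state then requires observability after the loss of any $2p$ sensors [2, 3], and estimation with bounded error requires detectability after such a loss [4]. Reconstruction is hard in general, but it reduces to majority voting when the eigenvalues have geometric multiplicity one [5]. Coordinatewise medians of partial observers are used in [6], and convex fusion rules are analyzed in [7].

Liu, Mo and Garone [8] split the Kalman filter into one local filter per sensor. They showed that weighted least squares reassembles the Kalman estimate, and they added an $\ell_1$ term to absorb attacks. Li and Mo [1] redesigned this program so that $2p$-sparse detectability suffices when the unstable part of the dynamics is non-derogatory. Their main result, [1, Theorem 4], is the subject of this paper. The closest later result we know is [9, Theorem 3]. It treats asynchronous sampling under $2p$-sparse observability, with all eigenvalues of geometric multiplicity one. It also reaches the Kalman estimate through least squares, and its bound is an order statistic of perturbed residuals.

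The proof in [1] bounds the distance between two estimates by making both of them minimizers. The Kalman estimate solves a least squares problem by [8], hence an augmented one [1, Lemma 2], hence a second $\ell_1$ program with a random weight [1, Theorem 3]. The two solutions are then written as medians and compared through order statistics.

We observe that the Kalman estimate does not have to minimize anything. The inequality needed from it holds for every vector, because the matrix in the error bound is a left inverse. The resulting proof has the following features.

- It uses the optimality condition of one program. The chain of results just described and the order statistics all disappear, and nothing is imported from [1] or [8].
- It removes the term of the bound that measures disagreement among the sensors.
- It covers complex eigenvalues and coupling between stable and unstable coordinates. The argument in [1] tacitly excludes both, and the printed bound can fail in their presence. We give valid constants for these cases and show that a suitable normalization always avoids them.

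The multiplier bound on the stable coordinates and the idea of a coordinatewise majority are taken from [1].

*Organization:* Section 2 sets up the model and the local filters. Section 3 contains the key lemma and the theorems, whose proofs are completed in the appendices. Section 4 gives the examples, and Section 5 concludes.

*Notations:* $X'$ is the conjugate transpose, $\mathbf 1_n$ is the all-one vector, and $e_j$ is the $j$-th coordinate vector. The $j$-th entry of $x$ is $x_j$ or $[x]_j$. A vector of length $mn$, such as $Y$, has blocks $Y_1,\dots,Y_m$ of length $n$. Matrix norms are induced norms, and an empty matrix has norm zero. A sequence $\xi(k)$ is *mean-square bounded* if $\sup_k\mathbb E\|\xi(k)\|_2^2<\infty$.

## 2 Problem Formulation and Preliminary Results

### 2.1 Secure dynamic state estimation

Consider the real system
$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad z(k)=Cx(k)+v(k),\qquad y(k)=z(k)+a(k),
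$$
with $n$ states, $m$ scalar sensors and a known input $u$. The pair $(A,C)$ is observable. The initial state and the white noises $w\sim N(0,Q)$ and $v\sim N(0,R)$ are independent, centered and Gaussian.

The attack $a$ is *$(p,m)$-sparse* if $a_i\equiv0$ outside a fixed set $\mathcal I$ of at most $p$ sensors. The system is *$2p$-sparse detectable* if it stays detectable whenever at most $2p$ rows of $C$ are deleted. A superscript $o$ marks a quantity computed from $z$ in place of $y$, with the same input.

**Definition 1.** An estimator $\tilde x$ is *secure* if $\tilde x(k)-\tilde x^o(k)$ is mean-square bounded for every $(p,m)$-sparse attack.

The steady-state Kalman filter is
$$
\hat x(k+1)=(I-KC)\big(A\hat x(k)+Bu(k)\big)+Ky(k+1). \tag{1}
$$
Here $K=P_+C'(CP_+C'+R)^{-1}$, the matrix $P_+$ is the steady-state prediction covariance, and $A-KCA$ is strictly stable. The two assumptions of [1] are in force throughout.

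**Assumption 1.** $A$ is invertible. The eigenvalues $\pi_1,\dots,\pi_n$ of $A-KCA$ are distinct, and none is an eigenvalue of $A$.

**Assumption 2.** Every eigenvalue of $A$ of modulus at least one has geometric multiplicity one.

### 2.2 Preliminary results

Write $A-KCA=V\Pi V^{-1}$ with $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$. Let $C_i$ be the $i$-th row of $C$ and $K_i$ the $i$-th column of $K$. Let $G_i$ be the matrix whose $l$-th row is $C_iA(A-\pi_lI)^{-1}$. Row by row, this definition says
$$
G_iA-\Pi G_i=\mathbf 1_nC_iA. \tag{2}
$$
The local filters are
$$
\zeta_i(k+1)=\Pi\zeta_i(k)+\mathbf 1_ny_i(k+1)+(G_i-\mathbf 1_nC_i)Bu(k). \tag{3}
$$
The filters (1) and (3) start from zero. Stack the $\zeta_i$ into $\zeta$ and the $G_i$ into $G$, and set
$$
\epsilon^o=\zeta^o-Gx,\qquad F_i=V\operatorname{diag}(V^{-1}K_i),\qquad F=[F_1\ \cdots\ F_m].
$$
The next facts go back to [8]. Part (b) serves mainly to express the bound in the notation of [1].

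**Lemma 1.** (a) $\epsilon^o$ is mean-square bounded for every input.

(b) $F\epsilon^o=\hat x^o-x$, and hence $(I-GF)\epsilon^o=\zeta^o-G\hat x^o$.

*Proof.* By (2) and (3),
$$
\epsilon_i^o(k+1)=\Pi\epsilon_i^o(k)-(G_i-\mathbf 1_nC_i)w(k)+\mathbf 1_nv_i(k+1).
$$
Since $\Pi$ is strictly stable, (a) follows.

For (b), note that $F_i\Pi=(A-KCA)F_i$ and $F_i\mathbf 1_n=K_i$. Multiplying (2) by $F_i$ and summing shows that $X=FG$ solves $XA-(A-KCA)X=KCA$. So does $X=I$. This Sylvester equation has only one solution because the two spectra are disjoint, so $FG=I$. Multiplying (3) by $F_i$ and summing now shows that $F\zeta$ obeys (1). Thus $F\zeta^o=\hat x^o$ and $FGx=x$. ∎

Let $\tilde W$ be the limiting covariance of $\epsilon^o(k)$. As in [1], it is taken to be nonsingular, since the estimator uses its inverse.

## 3 Secure Estimation with Sparse Detectability

Choose coordinates in which $A=\operatorname{diag}(A_1,A_2)$, where $A_2$ is strictly stable and $A_1$ carries the eigenvalues of modulus at least one. We take $A_1$ either in the usual Jordan form, as in [1], or in real Jordan form. The two agree when its eigenvalues are real.

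Let $\mathcal U$ and $\mathcal S$ index the unstable and stable coordinates, and split $x$ into $x_u$ and $x_s$ accordingly. Put $\mathcal L=[\,0\ \ I\,]$, so that $x_s=\mathcal Lx$.

### 3.1 Canonical form of $G_i$

The unobservable subspace of sensor $i$, and the set of sensors that observe coordinate $j$, are
$$
Z_i=\{x: C_iA^tx=0\text{ for all }t\ge0\},\qquad \mathcal E_j=\{i: e_j\notin Z_i\}.
$$
Let $D_i$ be the diagonal matrix, indexed by $j\in\mathcal U$, whose $j$-th entry is $1$ if $i\in\mathcal E_j$ and $0$ otherwise.

**Definition 2.** Invertible matrices $P_1,\dots,P_m$ form a *normalization* if
$$
H_i\triangleq P_iG_i=\begin{bmatrix}D_i&H_{us,i}\\0&H_{ss,i}\end{bmatrix} \tag{4}
$$
and the stack $S$ of the blocks $H_{ss,i}$ has full column rank. A normalization is *decoupled* if every $H_{us,i}$ is zero. It is *real* if the coordinates are real and $H_i$ and $P_i\zeta_i(k)$ are real for all measurements and inputs.

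Form (4) is the canonical form of [1]. The rank condition says exactly that the inverse appearing in the bound of [1] exists; see (7) below.

**Theorem 1.** (a) A decoupled normalization exists. In real Jordan coordinates it can also be chosen real.

(b) If the system is $2p$-sparse detectable, then $|\mathcal E_j|\ge2p+1$ for all $j\in\mathcal U$.

The proof is in Appendix A.

### 3.2 The estimator and its error bound

Fix a normalization and a weight $\gamma>0$. (With $\gamma=0$ the program below leaves $x_u$ undetermined.) Put $\tilde P=\operatorname{diag}(P_1,\dots,P_m)$ and
$$
Y=\tilde P\zeta,\quad H=\tilde PG,\quad \tilde M=\tilde P\tilde W\tilde P',\quad N=I_m\otimes\mathcal L,\quad
\mathcal W=\begin{bmatrix}\tilde M^{-1}+N'N&N'\\N&I\end{bmatrix}\succ0 .
$$
The estimate $\tilde x(k)$ of Li and Mo is obtained from
$$
\underset{\tilde x,\mu,\nu}{\text{minimize}}\quad
\frac12\begin{bmatrix}\mu\\NH\tilde x\end{bmatrix}'\mathcal W\begin{bmatrix}\mu\\NH\tilde x\end{bmatrix}+\gamma\|\nu\|_1
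\qquad\text{subject to}\quad Y(k)=H\tilde x+\mu+\nu. \tag{5}
$$
For a real normalization, $\tilde M$ is the limiting covariance of the real vector $Y^o-Hx$, and (5) is a real program. Otherwise the variables are complex and $\|\nu\|_1$ is the sum of the moduli.

By (4),
$$
NHx=Sx_s,\qquad [H_ix]_j=x_j+[H_{us,i}x_s]_j\quad(j\in\mathcal U,\ i\in\mathcal E_j). \tag{6}
$$
The quadratic term in (5) therefore controls $\mu$ and $\tilde x_s$. The penalty then controls $\tilde x_u$, because observability makes each $\mathcal E_j$ nonempty. Hence minimizers exist, and any measurable choice among them may be used.

The constants in the bound are
$$
\mathcal F=(T'\mathcal WT)^{-1}\operatorname{diag}(I_{mn},\mathcal LH'),\qquad\text{where } T=\operatorname{diag}(I_{mn},S),\quad S=NH\mathcal L', \tag{7}
$$
and
$$
\beta=\max_i\|H_{us,i}\|_\infty,\qquad
\kappa=\begin{cases}1&\text{for a real normalization},\\ (p+1)/\sqrt{2p+1}&\text{otherwise}.\end{cases}
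$$

The following lemma is deterministic and contains the whole argument. Its first part involves no optimization.

**Lemma 2.** (a) For all vectors $\mu$ and $x$,
$$
\left\|\begin{bmatrix}\mu\\x_s\end{bmatrix}\right\|_\infty\le\|\mathcal F\|_\infty\left\|\mathcal W\begin{bmatrix}\mu\\NHx\end{bmatrix}\right\|_\infty .
$$

(b) For any data $Y$, every minimizer of (5) has $\|\mu\|_\infty\le\gamma\|\mathcal F\|_\infty$ and $\|\tilde x_s\|_\infty\le\gamma\|\mathcal F\|_\infty$.

(c) Let $j\in\mathcal U$ with $|\mathcal E_j|\ge2p+1$, and let $t$ be a scalar, real if the normalization is real. Suppose that $|[Y_i]_j-t|\le r$ for all but at most $p$ indices $i\in\mathcal E_j$. Then every minimizer of (5) satisfies
$$
|\tilde x_j-t|\le\kappa\big(r+(1+\beta)\gamma\|\mathcal F\|_\infty\big).
$$

*Proof.* (a) Since $T'=\operatorname{diag}(I,\mathcal LH')\operatorname{diag}(I,N')$, definition (7) gives
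$$
\mathcal F\,\operatorname{diag}(I,N')\,\mathcal WT=I. \tag{8}
$$
Apply (8) to the stack of $\mu$ and $x_s$, and note that multiplication by $N'$ only inserts zeros.

(b) Let $\theta$ be the stack of $\mu$ and $\tilde x_s$. The cost equals $\frac12\theta'T'\mathcal WT\theta+\gamma\|Y-H\tilde x-\mu\|_1$. Stationarity in $\theta$ and $\tilde x_u$ gives a subgradient $\lambda$ of $\gamma\|\cdot\|_1$ at $\nu$ such that
$$
T'\mathcal WT\theta=\begin{bmatrix}\lambda\\\mathcal LH'\lambda\end{bmatrix},\qquad \sum_{i\in\mathcal E_j}[\lambda_i]_j=0\quad(j\in\mathcal U). \tag{9}
$$
Here $\|\lambda\|_\infty\le\gamma$, and $[\lambda_i]_j=\gamma[\nu_i]_j/|[\nu_i]_j|$ whenever $[\nu_i]_j\ne0$. The first equation reads $\theta=\mathcal F\begin{bmatrix}\lambda\\\lambda\end{bmatrix}$, which proves (b).

(c) Put $d=t-\tilde x_j$ and $\rho=r+(1+\beta)\gamma\|\mathcal F\|_\infty$. As $\kappa\ge1$, we may suppose $|d|>\rho$. For each non-exceptional $i\in\mathcal E_j$, (6) and (b) give
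$$
\big|[\nu_i]_j-d\big|=\big|[Y_i]_j-t-[\mu_i]_j-[H_{us,i}\tilde x_s]_j\big|\le\rho .
$$
In the real case these $[\nu_i]_j$ all have the sign of $d$. They contribute at least $p+1$ terms equal to $\gamma\operatorname{sign}d$ to the sum in (9). The at most $p$ other terms cannot cancel them, a contradiction.

In the complex case these $[\nu_i]_j$ make an angle of at most $\alpha=\arcsin(\rho/|d|)$ with $d$. Projecting the sum in (9) on the direction of $d$ gives $(p+1)\cos\alpha\le p$. Hence $\rho/|d|=\sin\alpha\ge1/\kappa$. ∎

Part (b) is the first step of the proof in [1]. The angle argument in the complex case, and its constant, are those of Minsker [10, Lemma 2.1] for the geometric median.

Now define
$$
\gamma^o(k)=\left\|\mathcal W\begin{bmatrix}\tilde P(I-GF)\epsilon^o(k)\\NH\hat x^o(k)\end{bmatrix}\right\|_\infty . \tag{10}
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the system be $2p$-sparse detectable. Fix any normalization and any $\gamma>0$. For every $(p,m)$-sparse attack, every noise realization and every $k$,
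$$
|\tilde x_j(k)-\hat x_j^o(k)|\le
\begin{cases}
\kappa(1+\beta)\big(\gamma+\gamma^o(k)\big)\|\mathcal F\|_\infty,&j\in\mathcal U,\\[2pt]
\gamma\|\mathcal F\|_\infty+|\hat x^o_j(k)|,&j\in\mathcal S.
\end{cases} \tag{11}
$$
Moreover:

1. If the normalization is decoupled, then $\tilde x$ is secure for every input.
2. If $u$ is mean-square bounded, then $\tilde x$ is secure for every normalization. In this case the right sides of (11) and the error $\tilde x-x$ are mean-square bounded.
3. For every deterministic input, the right sides of (11) have uniformly bounded variance.

The proof, in Appendix B, applies Lemma 2(c) once with $t=\hat x^o_j$ and once with $t=x_j$.

The bound in [1, Theorem 4] agrees with (11) for $j\in\mathcal S$. For $j\in\mathcal U$ it is
$$
|\tilde x_j-\hat x^o_j|\le\Delta_j+(\gamma+\gamma^o)\|\mathcal F\|_\infty,\qquad
\Delta_j=\max_{i_1,i_2\in\mathcal E_j}\big|[Y^o_{i_1}]_j-[Y^o_{i_2}]_j\big|. \tag{12}
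$$
Theorem 1(a) and Theorem 2 with $\kappa=1$, $\beta=0$ recover it for the whole class of systems considered there.

**Corollary 1.** Every system satisfying the hypotheses of Theorem 2 has, in real Jordan coordinates, a real decoupled normalization. For each such normalization, $\tilde x$ is secure for every input, and (12) holds even with $\Delta_j$ deleted.

**Remark 1.** Our statement departs from the printed one in two ways. First, [1] writes $\gamma^o$ without $\tilde P$. The vector meant there is the residual $Y^o-H\hat x^o$, which by Lemma 1(b) is the one in (10). Second, [1] does not say which $P_i$ to use. Its proof takes signs of the entries of $\nu$ and uses $[H_ix]_j=x_j$, so it treats the real decoupled case. Read for arbitrary $P_i$, or without $\tilde P$, inequality (12) is false, as we now show.

## 4 Illustrative Examples

These examples justify Remark 1 and are not used in the proofs. Since (12) is a pathwise inequality, one realization suffices to refute it.

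**Example 1 (the matrix $\tilde P$ is needed).** Take $A=B=1$, $u=0$, $p=1$, $Q=\frac12$ and, for $c>0$,
$$
C=c\mathbf 1_3,\qquad R=c^2\big(\mathbf 1_3\mathbf 1_3'+I-\tfrac1{11}\omega\omega'\big),\qquad \omega=(3,-1,-1)'.
$$
Then $P_+=1$, $K=\omega'/(2c)$, $\pi_1=\frac12$ and $P_i=1/(2c)$. The matrices $\mathcal W$ and $\mathcal F$ do not depend on $c$.

Suppose that $Y^o(1)=(1,0,0)'$ and that sensor 1 is attacked. Then $\hat x^o(1)=3$ and $\Delta_1=1$, while Lemma 2(c) gives $|\tilde x(1)|\le\gamma\|\mathcal F\|_\infty$. Omitting $\tilde P$ multiplies $\gamma^o$ by $2c$. As $c,\gamma\to0$, the left side of (12) would then tend to $3$ and the right side to $1$.

**Example 2 (coupling matters).** Take $p=1$, three sensors $C_i=[1\ \ 1]$, and
$$
A=\operatorname{diag}(1,\tfrac12),\qquad B=I,\qquad Q=\frac\sigma6\begin{bmatrix}2&1\\1&5\end{bmatrix},\qquad R=3\sigma I .
$$
Then $P_+=\sigma I$ and $\pi_{1,2}=(3\pm\sqrt3)/6$. Each $G_i$ is real and invertible, so we may choose $H_i=\begin{bmatrix}1&10\\0&10\end{bmatrix}$. The matrix $\tilde M$ is proportional to $\sigma$. As $\sigma\to0$, we therefore have $(T'\mathcal WT)^{-1}\to\operatorname{diag}(0,\frac1{300})$ and $\|\mathcal F\|_\infty\to\frac15$.

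Let $\gamma=1$ and $u(0)=e_2$, and let the initial state and the noises vanish. At time 1 we have $\hat x^o=e_2$, $[Y_i^o]_1=10$, $\Delta_1=0$ and $\gamma^o=10$. Inequality (12) asserts $|\tilde x_1|\le11\|\mathcal F\|_\infty$, whereas Lemma 2(c) gives $|\tilde x_1-10|\le11\|\mathcal F\|_\infty$. These are incompatible for small $\sigma$.

Coupling together with an unbounded input can destroy security itself. Fix $\sigma$, and take $H_i=\begin{bmatrix}1&i\\0&1\end{bmatrix}$ for $i=1,2,3$ and $u(k)=(1+k/2)e_2$. Then $[Y_i^o(k)]_1=ik+O(\sqrt k)$, with errors measured in root mean square. Since $[\mathbf 1_2\ \ \Pi\mathbf 1_2]$ is invertible, an attack on sensor 3 can force $Y_3(k)=0$ for all even $k$.

At those times, Lemma 2(c) with sensors 1, 3 and $t=k/2$ gives $\tilde x_1\le k+O(\sqrt k)$. Applied to $Y^o$ with sensors 2, 3 and $t=5k/2$, it gives $\tilde x_1^o\ge2k-O(\sqrt k)$. So $\tilde x$ is not secure.

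**Example 3 (complex coordinates matter).** Let $p$ be odd. Take $m=2p+1$ sensors $C_i=[1\ \ 0]$, $B=I$, $u=0$, and
$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad Q=\operatorname{diag}(2,\tfrac14),\qquad R=mI .
$$
Then $P_+=\operatorname{diag}(3,1)$ and $\pi_{1,2}=\pm\mathrm i/2$, where $\mathrm i^2=-1$. Diagonalize $A$ with conjugate eigenvectors. Necessarily $H_i=I$, and then $\|\mathcal F\|_\infty=\|\tilde M\|_\infty$. With $\Theta=\mathbf 1_m\mathbf 1_m'/m$,
$$
\tilde M^{\pm1}=m^{\pm1}\big[(I-\Theta)\otimes M_0^{\pm1}+\Theta\otimes(M_0+M_1)^{\pm1}\big].
$$
Here $M_0\succ0$ comes from the measurement noise, $M_1\succeq0$ comes from the process noise, and neither depends on $m$. Thus $\|\tilde M\|_\infty\|\tilde M^{-1}\|_\infty\le c_0$ for a constant $c_0$ independent of $p$.

Two measurements can give $Y_i(2)$ any value $(t,\bar t)'$. Let $t=\mathrm i$ for half of the $p+1$ benign sensors and $t=-\mathrm i$ for the other half. Let the attack move the remaining $p$ sensors from $t=0$ to $t=p$. By symmetry $\hat x^o(2)=0$, so the right side of (12) is at most $2+c_0+\gamma\|\mathcal F\|_\infty$.

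As $\gamma\to0$, Lemma 2(b) gives $\mu\to0$. Hence $\tilde x_1$ tends to the unique minimizer of
$$
\tfrac{p+1}2\big(|t-\mathrm i|+|t+\mathrm i|\big)+p\,|t-p|,
$$
which is $p/\sqrt{2p+1}$. So (12) fails for large $p$ and small $\gamma$, and the order $\sqrt p$ of $\kappa$ cannot be improved.

## 5 Conclusion

Under the assumptions of [1], the error bound follows from the identity (8) and the optimality condition (9). The optimality of the Kalman filter plays no part. A real decoupled normalization is always available, and it yields a bound sharper than (12) together with security for arbitrary inputs. Other normalizations cost the factor $\kappa(1+\beta)$, and coupled ones may need a restriction on the input.

## Appendix

### A Proof of Theorem 1

(a) For fixed $x$, the function $s\mapsto C_iA(A-sI)^{-1}x$ is a polynomial of degree less than $n$ divided by $\det(A-sI)$. Its values at the $n$ distinct points $\pi_l$ are the entries of $G_ix$. So $G_ix=0$ if and only if this function vanishes identically. By expansion at infinity, this means $C_iA^tx=0$ for all $t\ge1$. Since $A$ is invertible, $I$ is a linear combination of positive powers of $A$. Therefore
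$$
\ker G_i=Z_i .
$$

The subspace $Z_i$ is $A$-invariant, and its shape is classical (see [11]); we recall the argument. By Assumption 2, the Jordan blocks of $A_1$ and the block $A_2$ have pairwise disjoint spectra. The coordinate projections onto these blocks are thus polynomials in $A$, and $Z_i$ splits along them.

A real or complex Jordan block $J$ has as its minimal polynomial a power of an irreducible polynomial $f$, and $\ker f(J)^t$ is spanned by the first $t\deg f$ coordinate vectors. An invariant subspace with minimal polynomial $f^t$ lies in this kernel and has dimension at least $t\deg f$, so it equals the kernel. Consequently
$$
Z_i=\operatorname{span}\{e_j: j\in\mathcal U,\ i\notin\mathcal E_j\}\oplus Z_i^s ,
$$
where $Z_i^s$ lies in the stable coordinates.

Let $H_i$ be the orthogonal projector with kernel $Z_i$. It has the form $\operatorname{diag}(D_i,H_{ss,i})$. Square matrices with the same kernel are row equivalent, so $H_i=P_iG_i$ with $P_i$ invertible. Observability gives $\ker S=\bigcap_iZ_i^s=\{0\}$.

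In real coordinates, the rows of $G_i$ and the entries of $\zeta_i$ are real for real $\pi_l$ and conjugate for conjugate $\pi_l$. Replacing each conjugate pair by its real and imaginary parts is an invertible row operation. After it, the reduction to $H_i$ can be done over $\mathbb R$, which gives a real normalization.

(b) Deleting the sensors in $\mathcal E_j$ makes $e_j$ unobservable. For $j\in\mathcal U$ this vector lies outside the stable subspace, so the remaining system is not detectable. Hence $|\mathcal E_j|>2p$. ∎

### B Proof of Theorem 2

We omit the time index. By Theorem 1(b), Lemma 2(c) applies to every $j\in\mathcal U$. Also $Y_i=Y_i^o$ for $i\notin\mathcal I$.

*The bound.* For $j\in\mathcal S$, (11) follows from Lemma 2(b). For $j\in\mathcal U$, put $\varphi=Y^o-H\hat x^o$, which equals $\tilde P(I-GF)\epsilon^o$ by Lemma 1(b). Lemma 2(a), applied to $\varphi$ and $\hat x^o$, bounds both $\|\varphi\|_\infty$ and $\|\hat x^o_s\|_\infty$ by $\gamma^o\|\mathcal F\|_\infty$. By (6), every $i\in\mathcal E_j\setminus\mathcal I$ then satisfies
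$$
\big|[Y_i]_j-\hat x^o_j\big|=\big|[\varphi_i]_j+[H_{us,i}\hat x^o_s]_j\big|\le(1+\beta)\gamma^o\|\mathcal F\|_\infty .
$$
Lemma 2(c) with $t=\hat x^o_j$ gives (11).

*Security.* We have $Y^o=Hx+\tilde P\epsilon^o$. By (6), both $Y$ and $Y^o$ satisfy the hypothesis of Lemma 2(c) with $t=x_j$ and $r=\|\tilde P\epsilon^o\|_\infty+\beta\|x_s\|_\infty$. Using Lemma 2(b) for the stable coordinates, we obtain
$$
\|\tilde x-\tilde x^o\|_\infty\le2\kappa\Big(\|\tilde P\epsilon^o\|_\infty+\beta\|x_s\|_\infty+(1+\beta)\gamma\|\mathcal F\|_\infty\Big).
$$
If $\beta=0$, the right side is mean-square bounded by Lemma 1(a). If $u$ is mean-square bounded, then so is $x_s$, because $A_2$ is strictly stable. In either case $\tilde x$ is secure.

*Moments.* Since $\hat x^o=x+F\epsilon^o$, the right sides of (11) are fixed Lipschitz functions of $(\epsilon^o,x_s)$. If $u$ is mean-square bounded, they are therefore mean-square bounded, and so is $\tilde x-x=(\tilde x-\hat x^o)+F\epsilon^o$. If $u$ is deterministic, the covariance of $(\epsilon^o,x_s)$ is the same as for $u=0$, so their variances are uniformly bounded. ∎

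## References

[1] Z. Li and Y. Mo. Efficient secure state estimation against sparse integrity attack for system with non-derogatory dynamics. arXiv preprint, first posted June 2021. All statement numbers and comments above refer to this preprint.

[2] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6), 2014.

[3] Y. Shoukry and P. Tabuada. Event-triggered state observers for sparse sensor noise/attacks. *IEEE Transactions on Automatic Control*, 61(8), 2016.

[4] Y. Nakahira and Y. Mo. Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator. arXiv:1803.07053, 2018.

[5] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. arXiv:2101.01827, 2021.

[6] J. G. Lee, J. Kim and H. Shim. Fully distributed resilient state estimation based on distributed median solver. arXiv:2002.06605, 2020.

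[7] D. Han, Y. Mo and L. Xie. Convex optimization based state estimation against sparse integrity attacks. arXiv:1511.07218, 2015.

[8] X. Liu, Y. Mo and E. Garone. Local decomposition of Kalman filters and its application for secure state estimation. *IEEE Transactions on Automatic Control*, 66(10):5037–5044, 2021.

[9] Z. Li, A. T. Nguyen, A. M. H. Teixeira, Y. Mo and K. H. Johansson. Secure filtering against spatio-temporal false data attacks under asynchronous sampling. arXiv:2411.19765, 2024.

[10] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.

[11] I. Gohberg, P. Lancaster and L. Rodman. *Invariant Subspaces of Matrices with Applications*. Wiley, 1986.
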